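\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\EE}{\mathcal E}
\newcommand{\HH}{\mathcal H}
\newcommand{\cts}{\hat\theta_{_{CTS}}}

\title{Recycled Two-Stage Estimation in Nonlinear Mixed Effects Models with as Few as $p+1$ Observations per Individual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study inference on the population parameter of a nonlinear mixed effects regression with $p$ parameters per individual, when the laws of the errors and of the random effects are both unknown. Boukai and Zhang justified random weighting (\emph{recycling}) of a two-stage estimator when the number of observations on each individual grows at least as fast as the number $N$ of individuals. We change the first stage and remove the growth requirement altogether. For analytic regression functions, bounded random effects and a wide class of error laws, the new estimator is $\sqrt N$-consistent and asymptotically normal, and recycling is valid, with as few as $p+1$ observations per individual. In general $p$ observations do not suffice. Our condition on the errors, which admits Laplace, uniform and truncated normal laws but not the normal law, is necessary as well as sufficient within a classical family.
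\end{abstract}

\section{Introduction}

Nonlinear mixed effects models describe repeated measurements whose mean follows a known curve, with parameters that vary from one individual to another. In population pharmacokinetics the curve gives the concentration of a drug over time. A study can often enrol many patients, but can take only a few blood samples from each.

The standard two-stage (STS) method fits each individual by least squares and averages the fits. Boukai and Zhang (2019) studied it, for a scalar parameter, without normality assumptions. Their Theorems 2 and 4 and Corollary 5 state that the STS estimator is asymptotically normal and that a randomly weighted, or \emph{recycled}, version estimates its distribution. They assume four error moments, that every individual sample size $n_i$ tends to infinity, and in effect that $N=O(n_i)$. The obstacle is that averaging does not reduce the bias of the individual fits. In their simulations with truncated normal errors, $n_i=15$ and $N=100$, the recycled 95\% intervals cover at most half of the time.

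Work on panel data has relaxed growth conditions of this kind. Fern\'andez-Val and Lee (2013) and Okui and Yanagi (2019) remove the leading bias. The higher-order orthogonal moments of Bonhomme, Jochmans and Weidner (2024) and Bonhomme, Jochmans, Newey and Weidner (2026) allow $N$ to be any fixed power of $n_i$. Beyhum, Dhaene, Pakel and Weidner (2026) obtain exponentially small bias when the individual likelihood is known. All these results need $n_i\to\infty$.

For bounded $n_i$, the $\sqrt N$ results we know use additional structure. They require linearity in the random effects (Arellano and Bonhomme, 2012), a parametric error law (Bonhomme, 2012), or two measurements of the same latent quantity. The last case is the closest to ours. There Schennach (2004) obtained $\sqrt N$-consistent estimates of nonlinear moments from the identity of Kotlarski (1967), under conditions on the characteristic functions of both the error and the latent variable; see Evdokimov (2010) for related identification results in panels. Gassiat, Le Corff and Leh\'ericy (2022) showed that replicates are not needed for identification, and obtained logarithmic rates for the latent density.

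Here we prove asymptotic normality at rate $\sqrt N$, and the validity of recycling, with no relation between $N$ and the $n_i$, which may all equal $p+1$. No input has to be replicated. The random effects may have any nondegenerate law on a compact set. The errors need two moments, and their characteristic function may have zeros. If the $n_i$ do tend to infinity, however slowly, the limit law is the one found by Boukai and Zhang.

In exchange we assume an analytic regression function, a common or randomly drawn design, and an error law that is not too smooth. Our theorems therefore do not contain theirs for normal errors, and we prove that for such errors bounded $n_i$ cannot suffice. The asymptotics are for a fixed true model, and we do not study computation.

Sections 2 and 3 describe the model and the procedure. Section 4 states the results, Section 5 gives examples, and Section 6 contains the proofs.

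\section{The Hierarchical Model}

Individual $i=1,\dots,N$ is observed in $B_i\ge1$ blocks of $n$ measurements each, so that $n_i=nB_i$:
\[
y_{ilj}=f(x_{ilj},\theta_i)+\epsilon_{ilj},\qquad l=1,\dots,B_i,\quad j=1,\dots,n .
\]
The block size $n$ is fixed. The $B_i$ are arbitrary nonrandom integers and may depend on $N$. The leading case is $B_i=1$, $n=p+1$.

The $\theta_i$ are i.i.d.\ in a known compact set $\Theta\subset\R^p$, with mean $\theta_0$ and positive definite covariance $D$. The designs $x_{il}=(x_{il1},\dots,x_{iln})$ are i.i.d.\ in a known compact Euclidean set $\mathcal X$; a fixed design common to all blocks is a special case. The errors are i.i.d.\ with law $\mu_0$, mean zero, finite variance and characteristic function $\phi_0$. These three families are independent, and their laws are unknown.

Let $K=\mathcal X\times\Theta$, and for $\xi=(x,\theta)\in K$ put
\[
U(\xi)=f(x_1,\theta),\qquad V(\xi)=\big(f(x_2,\theta),\dots,f(x_n,\theta),x\big)\in\R^d .
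\]
Each block $O_{il}=(y_{il},x_{il})$ then has the form
\begin{equation}\label{block}
O=(U(\xi),V(\xi))+(\epsilon_1,\dots,\epsilon_n,0)\in\R^{d+1}.
\end{equation}
Let $\mathcal M$ be the set of pairs $\gamma=(G,\mu)$ in which $G$ is a law on $K$ and $\mu$ is a law on $\R$ with mean zero and finite variance. Write $P_\gamma$ for the law of (\ref{block}) when $\xi\sim G$ and the errors have law $\mu$. The true pair is $(G_0,\mu_0)$ and the true law is $P_0$. We abbreviate $\int h\,dP$ to $Ph$.

\section{The Calibrated Two-Stage Estimation Procedure}

We replace least squares by a rule chosen from the pooled data. Let $\HH$ be the reproducing kernel Hilbert space on $\R^{d+1}$ with kernel
\[
\mathcal K(z,z')=1+z_1z_1'+\prod_{j=1}^{d+1}(1+z_jz_j')e^{-|z_j-z_j'|},
\]
and let $\|P-P'\|=\sup_{\|h\|\le1}|Ph-P'h|$. Put $\hat P=N^{-1}\sum_iB_i^{-1}\sum_l\delta_{O_{il}}$. The \emph{calibrated two-stage} (CTS) procedure is as follows.

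\begin{itemize}
\item[]{\bf Stage I.} For each coordinate $g$ of $\theta$, regarded as a function on $K$, let $(\hat h_g,\hat c_g)$ minimize $\|h\|^2+c^2$ over $\HH\times[0,\infty)$ subject to
\begin{equation}\label{prog}
|P_\gamma h-Gg|\le c\big(\|P_\gamma-\hat P\|^2+N^{-2/3}\big)\qquad\text{for all }\gamma=(G,\mu)\in\mathcal M .
\end{equation}
Collect the $p$ functions $\hat h_g$ in a vector $\hat h$, and set $\tilde\theta_i=B_i^{-1}\sum_l\hat h(O_{il})$.

\item[]{\bf Stage II.} Set
\[
\cts=\frac1N\sum_{i=1}^N\tilde\theta_i,\qquad
\hat\Sigma=\frac1N\sum_{i=1}^N(\tilde\theta_i-\cts)(\tilde\theta_i-\cts)^{\top}.
\]
\end{itemize}
Stage I thus asks for a rule that is nearly unbiased under every model close to the data, in the spirit of the minimax affine estimators of Donoho (1994). The feasible set is closed and convex, and it contains $(0,c)$ for large $c$. So the minimizer exists and is unique. It is continuous in $\hat P$, and hence measurable, by the argument that opens the proof of Theorem \ref{clt}.

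For recycling we use the weights of Boukai and Zhang (2019), with their fourth moment condition taken uniformly in $N$.

\medskip\noindent{\bf Assumption W.} The weights $u_1,\dots,u_N$ are nonnegative, exchangeable and independent of the data, with mean $1$ and variance $0<\tau_N^2=o(N)$. The variables $W_i=(u_i-1)/\tau_N$ satisfy $EW_1W_2=O(1/N)$, $EW_1^2W_2^2\to1$ and $\sup_NEW_1^4<\infty$.

\begin{itemize}
\item[]{\bf Stage II$^*$.} Set $\cts^*=\sum_iu_i\tilde\theta_i/\sum_iu_i$, or $\cts^*=\cts$ if all weights vanish.
\end{itemize}
Stage I is not repeated. Dividing by $\sum u_i$ instead of $N$ changes nothing for multinomial or Dirichlet weights. It is needed for i.i.d.\ weights, where division by $N$ would add $\theta_0\theta_0^\top$ to the limiting covariance.

\section{Consistency of the Recycled CTS Procedure}

\noindent{\bf Assumption A.} $U$ and $V$ are real analytic near $K$. For every $x\in\mathcal X$, the map $\theta\mapsto(f(x_2,\theta),\dots,f(x_n,\theta))$ is one-to-one on $\Theta$, and its Jacobian has rank $p$ there.

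\medskip\noindent{\bf Assumption E.} There are $\kappa\in(0,1]$ and a nondecreasing $\omega:[1,\infty)\to[1,\infty)$, with $\int_1^\infty\omega(T)T^{-2}dT<\infty$, such that for every $T\ge1$ the set $\{t:|\phi_0(t)|\ge e^{-\omega(T)}\}$ fills at least a fraction $\kappa$ of every subinterval of $[-T,T]$ of length $\omega(T)$.

\medskip
Assumption A says that a block has one measurement to spare. Assumption E is a relative of the slow decrease condition of Ehrenpreis (1960). The procedure uses neither $\kappa$ nor $\omega$. Our first result provides a rule whose bias is of second order in both unknown laws.

\begin{thm}\label{key}
Let Assumptions A and E hold, and let $g$ be real valued and analytic near $K$. There are $h\in\HH$ and $c\ge0$ such that
\begin{equation}\label{quad}
|P_\gamma h-Gg|\le c\,\|P_\gamma-P_0\|^2\qquad\text{for all }\gamma=(G,\mu)\in\mathcal M .
\end{equation}
Under $\mu_0$, every such $h$ satisfies $E[h(O)\mid\xi]=g(\xi)$ for all $\xi\in K$.
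\end{thm}

Let $(h_g,c_g)$ be the solution of (\ref{quad}) with least $\|h\|^2+c^2$. Let $h_0$ be the vector of the $h_g$ for the coordinates of $\theta$, and put
\[
\Gamma=E\,\mathrm{Var}\big(h_0(O_{11})\mid\theta_1\big),\qquad
\Sigma_N=D+\Big(\frac1N\sum_{i=1}^N\frac1{B_i}\Big)\Gamma .
\]

\begin{thm}\label{clt}
Let Assumptions A and E hold. For any choice of the $B_i\ge1$, as $N\to\infty$,
\[
\sqrt N\,\Sigma_N^{-1/2}(\cts-\theta_0)\Rightarrow\mathcal N(0,I_p),\qquad \hat\Sigma-\Sigma_N\overset p\to0 .
\]
In particular, $\sqrt N(\cts-\theta_0)\Rightarrow\mathcal N(0,D)$ whenever $N^{-1}\sum_i1/n_i\to0$.
\end{thm}

In the last case the estimator has the same limit law as the average of the unobserved $\theta_i$. The proof applies to any analytic $g$, so products of coordinates give a $\sqrt N$-consistent estimator of $D$ as well. Below, $P^*$ denotes probability given the data.

\begin{thm}\label{boot}
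Let Assumptions A, E and W hold. For any choice of the $B_i\ge1$, the law under $P^*$ of
\[
\tau_N^{-1}\sqrt N\,\Sigma_N^{-1/2}(\cts^*-\cts)
\]
converges weakly to $\mathcal N(0,I_p)$, in probability.
\end{thm}

\begin{cor}\label{corr}
Under the same assumptions,
\[
\sup_{t\in\R^p}\Big|P^*\big(\tau_N^{-1}\sqrt N(\cts^*-\cts)\le t\big)-P\big(\sqrt N(\cts-\theta_0)\le t\big)\Big|\overset p\to0 .
\]
\end{cor}

Neither the spare measurement nor Assumption E can be dropped. To show this for Assumption E we use the symmetric laws of Hirschman and Widder (1955), namely those of
\begin{equation}\label{pf}
\epsilon=\alpha_0L_0+\sum_{k\ge1}\alpha_kL_k,\qquad \alpha_0\ge0,\quad\alpha_1\ge\alpha_2\ge\dots\ge0,\quad\sum\alpha_k^2<\infty .
\end{equation}
Here the $L_k$ are independent, $L_0$ is standard normal and the others are standard Laplace. The family contains the normal, Laplace and logistic ($\alpha_0=0$, $\alpha_k=1/k$) laws.

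\begin{thm}\label{sharp}
Let all $B_i=1$, let the design $x$ be fixed, and put $F(\theta)=(f(x_j,\theta))_{j\le n}$.

{\rm(a)} Let $n=p$. Suppose that $F$ has an analytic local inverse at an interior point $\theta_*$ of $\Theta$, and that this inverse has nonzero Laplacian at $F(\theta_*)$. Then $\theta_0$ is not identified, even among error laws satisfying Assumption E.

{\rm(b)} The law (\ref{pf}) satisfies Assumption E if $\alpha_0=0$ and $\sum\alpha_k<\infty$. Suppose instead that $\alpha_0>0$ or $\sum\alpha_k=\infty$. Let $p=1$, let $\Theta$ be an interval, and let $F$ be analytic on $\R$ and bounded on $[0,\infty)$. Then, whatever the fixed $n$, and even if the error law is known, no estimator $\check\theta_N$ satisfies $\sqrt N(\check\theta_N-\theta_0)=O_p(1)$ under every nondegenerate law on $\Theta$.
\end{thm}

\section{Illustrations}

\subsection{Error Distributions}

\begin{prop}\label{ex}
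Assumption E holds in each of the following cases.
\begin{enumerate}
\item[\rm(i)] $|\phi_0(t)|\ge c\exp(-C|t|^{r})$ for all $t$, with $c>0$ and $0<r<1$.
\item[\rm(ii)] $\mu_0$ has an atom.
\item[\rm(iii)] For some $a\in\R$ and $r>0$, $\epsilon\ge a$ almost surely and $P(\epsilon\le a+v)\ge\exp(-v^{-r})$ for all small $v>0$; or the same holds for $-\epsilon$.
\end{enumerate}
\end{prop}

Case (i) includes the Laplace law, and case (ii) includes every discrete law. Case (iii) includes the centered uniform, truncated normal, beta, gamma, Weibull and lognormal laws.

\subsection{Compartmental Models}

Consider the model simulated by Boukai and Zhang,
\[
f(t,\theta)=e^{\theta_1}\exp(-e^{\theta_2}t)+e^{\theta_3}\exp(-e^{\theta_4}t),
\]
where subscripts now denote coordinates. Take $\Theta\subset\{\theta_2>\theta_4\}$ and five distinct sampling times. A nonzero real exponential polynomial with four coefficients has at most three real zeros. Applied to the difference of two curves and to combinations of the four partial derivatives, this gives Assumption A. So five samples per patient suffice under Assumption E. In the same way three suffice for a single exponential.

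If only $\theta_2$ is unknown, as in their coverage experiments, two positive sampling times suffice. Theorem \ref{sharp}(b) also applies to this model. Hence, among the laws (\ref{pf}), $\sqrt N$-consistent estimation from a fixed number of samples is possible if and only if Assumption E holds.

\section{Technical Details and Proofs}

\subsection{Technical Details and Proofs -- the First-Stage Rule}

Assumptions A and E are in force. Constants $C$ may depend on the true model, but not on the pair $(G,\mu)$ being compared with it. For a finite complex measure $\rho$ write $\hat\rho(t)=\int e^{it\cdot z}\rho(dz)$. We use four classical facts about transforms of compactly supported measures. For the first three see Levin (1996). The fourth is the Logvinenko--Sereda theorem in the form given by Kovrijkine (2001).
\begin{enumerate}
\item[(F1)] In one variable, if $\rho\ne0$ then $\int|\log|\hat\rho(t)||(1+t^2)^{-1}dt<\infty$.
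\item[(F2)] An entire quotient of two such transforms has exponential type, and by (F1) it is in the Cartwright class. If it has no zeros, it equals $e^{a+cs}$. If it is bounded on the imaginary axis, it has type zero and is constant.
\item[(F3)] If $\rho$ is carried by $[-R,R]^k$, then $|\hat\rho(\zeta)|\le e^{R\sum|\mathrm{Im}\,\zeta_j|}\sup_{\R^k}|\hat\rho|$ on $\C^k$.
\item[(F4)] If $\rho$ is carried by $[-R,R]$ and $S\subset\R$ fills at least a fraction $\kappa$ of every interval of length $a$, then $\sup_\R|\hat\rho|\le(C/\kappa)^{C(aR+1)}\sup_S|\hat\rho|$, with $C$ absolute.
\end{enumerate}

Let $\mathcal S$ be the set of pairs $(G,\mu)$ of real \emph{signed} measures, on $K$ and $\R$, each of mass $1$ and total variation at most $2$. For such a pair, $s\in\R$ and $t\in\R^d$, put $\phi=\hat\mu$ and
\[
M(s,t)=\int e^{i(sU+t\cdot V)}dG,\quad m(s)=M(s,0),\quad \Phi(t)=\prod_{j<n}\phi(t_j),\quad\psi(s,t)=\phi(s)\Phi(t)M(s,t).
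\]
For $\gamma\in\mathcal M$, $\psi$ is the characteristic function of $P_\gamma$. The subscript $0$ marks true values, and $\Delta$ marks differences from them, as in $\Delta\phi=\phi-\phi_0$.

\begin{lemma}\label{weight}
There is an even continuous function $\Omega$, positive except at $0$, such that $\int_1^\infty\Omega(t)t^{-2}dt<\infty$,
\begin{equation}\label{scale}
a^{1/2}\Omega(t)\le\Omega(at)\le a^2\Omega(t)\qquad(a\ge1),
\end{equation}
and, as $T\to\infty$,
\begin{equation}\label{small}
\omega(T)+\frac1T\int_T^{2T}\log\frac1{|m_0(r)|}\,dr=o(\Omega(T)).
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega_1=\omega+\log(1/|m_0|)$. By (F1), $\int_1^\infty\omega_1(r)r^{-2}dr<\infty$. Choose $L(r)\ge1$ increasing to infinity so slowly that $\int_1^\infty L(r)\omega_1(r)r^{-2}dr<\infty$, and put
\[
\Omega(t)=\int_1^\infty\min\{|t/r|^{1/2},|t/r|^2\}\,L(r)\omega_1(r)\,\frac{dr}r .
\]
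The minimum satisfies (\ref{scale}), and its integral against $t^{-2}dt$ on $(0,\infty)$ is $3/r$. Finally, $\Omega(T)\ge L(T)(8T)^{-1}\int_T^{2T}\omega_1$.
\end{proof}

It follows that $\Omega(1)t^{1/2}\le\Omega(t)=o(t)$ for $t\ge1$, and that $\sum_{k\ge1}2^{-k}\Omega(2^k)<\infty$. For vectors put $\Omega(t)=\sum_j\Omega(t_j)$. For $\lambda>0$ define
\[
\|Q\|_\lambda=\sup_{t\text{ real}}|Q(t)|e^{-\lambda\Omega(t)},\qquad
\EE_\lambda=\|\Delta\psi\|_\lambda+\Big|\int U\,d\Delta G\Big| .
\]

We need a standard mollifier (compare H\"ormander, 1983, Section 1.3). Given $\Lambda>0$, put $A=2e^2$ and $q_k=\lceil\Lambda\Omega(2^{k+1})\rceil$. Let $J$ be the density of a sum of independent variables, of which $q_k$ are uniform on $[-A2^{-k},A2^{-k}]$ for each $k\ge k_0$. Its support is as small as we wish when $k_0$ is large. Using only the variables of index $k$, we get
\begin{equation}\label{moll}
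|\hat J(t)|\le Ce^{-\Lambda\Omega(t)},\qquad\int|J^{(l)}|\le(2^k/A)^l\quad(l\le q_k,\ k\ge k_0),
\end{equation}
where for the first bound $k$ is chosen with $2^k\le|t|<2^{k+1}$.

\begin{lemma}\label{div}
For $R,\lambda>0$ there is a $C$ such that $\|\hat\rho\|_{5\lambda}\le C\|\phi_0\hat\rho\|_\lambda$ for all $\rho$ carried by $[-R,R]$. The same holds on $[-R,R]^k$, with $\phi_0$ replaced by the product of the $\phi_0(t_j)$ over any set of coordinates.
\end{lemma}

\begin{proof}
Take $J$ supported in $[-1,1]$, with $\Lambda=20\lambda+4$. Let $T\ge1$ and $|t_0|\le T$. The function $Q(t)=\hat\rho(t)\hat J(t-t_0)$ is the transform of a measure on $[-R-1,R+1]$, and $Q(t_0)=\hat\rho(t_0)$. The set
\[
\{|t|\le2T:|\phi_0(t)|\ge e^{-\omega(2T)}\}\cup\{|t|>2T\}
\]
fills at least a fraction $\kappa/2$ of every interval of length $2\omega(2T)$. On its first part, $|Q|\le e^{\omega(2T)+4\lambda\Omega(T)}\|\phi_0\hat\rho\|_\lambda$. On its second part, $\Omega(t-t_0)\ge\Omega(t)/4$, so $|Q|\le Ce^{-\Omega(T)}\|\hat\rho\|_{5\lambda}$. The factor in (F4) is at most $e^{C\omega(2T)}=e^{o(\Omega(T))}$. Hence there is a $T_0$, independent of $\rho$, such that for $T\ge T_0$,
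\[
|\hat\rho(t_0)|\le e^{5\lambda\Omega(T)}\|\phi_0\hat\rho\|_\lambda+\tfrac12\|\hat\rho\|_{5\lambda}.
\]
Take $T=\max(|t_0|,T_0)$, multiply by $e^{-5\lambda\Omega(t_0)}$, and take the supremum over $t_0$. The last term is finite and can be absorbed. In several variables, apply this bound to one coordinate at a time.
\end{proof}

\begin{lemma}\label{unb}
For each complex valued $g$ analytic near $K$ there is a complex measure $w_g$ on $\R^d$ with $\int e^\Omega d|w_g|<\infty$ and
\[
g(\xi)=\int e^{it\cdot V(\xi)}\Phi_0(t)\,w_g(dt)\qquad(\xi\in K).
\]
For $g=e^{ivU}$, $v\in\R$, one can achieve $\int e^\Omega d|w_g|\le C_1e^{C_1\Omega(v)}$, with $C_1$ independent of $v$.
\end{lemma}

\begin{proof}
We treat both statements together, putting $v=0$ when $g$ is fixed. By Assumption A, $V$ is an injective immersion on the compact set $K$. So $V(K)$ has a finite open cover $(\mathcal V_a)$, with analytic maps $\sigma_a$ from $\mathcal V_a$ into the domain of $g$, such that $\sigma_a(V(\xi))=\xi$ whenever $\xi\in K$ and $V(\xi)\in\mathcal V_a$.

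Choose disjoint Borel sets $E_a$, relatively compact in $\mathcal V_a$, whose union is a neighborhood of $V(K)$. Put $\chi_a=1_{E_a}*J^{\otimes d}$, with $\Lambda=6d$. If the support of $J$ is small, then $\chi_a$ is supported in $\mathcal V_a$ and $\sum\chi_a=1$ on $V(K)$. Thus $Q=\sum_a\chi_a\cdot(g\circ\sigma_a)$ is smooth, has compact support, and satisfies $Q\circ V=g$ on $K$.

There is an $L$ such that, for all small $\varrho$, the function $g\circ\sigma_a$ is holomorphic and bounded by $Ce^{L|v|\varrho}$ on polydiscs of radius $\varrho$ centered in the support of $\chi_a$. Suppose that the largest coordinate of $t$ has $|t_j|=T\in[2^k,2^{k+1})$, and that $T\ge\max(T_0,AL|v|)$ for a large constant $T_0$. Then $\varrho=Aq_k/T$ is small, and Cauchy's estimate and (\ref{moll}) give
\[
|\partial_j^l(g\circ\sigma_a)|\le Ce^{q_k}(T/A)^l,\qquad|\partial_j^l\chi_a|\le(T/A)^l\qquad(l\le q_k).
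\]
Leibniz's rule and $q_k$ integrations by parts yield
\[
|\hat Q(t)|\le C(2e/A)^{q_k}=Ce^{-q_k}\le Ce^{-6\Omega(t)}.
\]
For all other $t$ we have $|\hat Q(t)|\le C$. By (\ref{scale}), $\int|\hat Q|e^{5\Omega}dt\le Ce^{C\Omega(v)}$.

Let $\nu$ be a complex measure on $K$, and let $\rho$ be its image under $V$. Fourier inversion and Lemma \ref{div} give
\[
\Big|\int g\,d\nu\Big|\le Ce^{C\Omega(v)}\|\hat\rho\|_5\le Ce^{C\Omega(v)}\|\Phi_0\hat\rho\|_1 .
\]
So $\Phi_0\hat\rho e^{-\Omega}\mapsto\int g\,d\nu$ is a bounded functional on a subspace of $C_0(\R^d)$. Extend it by the Hahn--Banach theorem, represent it by a measure, and take $\nu=\delta_\xi$.
\end{proof}

For a pair in $\mathcal S$ define $\beta_g(\xi)=\int e^{it\cdot V(\xi)}\Delta\Phi(t)w_g(dt)$, and note that $|\Delta\Phi|\le C\|\Delta\phi\|_1e^\Omega$. Lemma \ref{unb} and Fubini's theorem give
\begin{equation}\label{id}
\int\Delta\psi(s,t)\,w_g(dt)=\phi(s)\int e^{isU}(g+\beta_g)\,dG-\phi_0(s)\int e^{isU}g\,dG_0 .
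\end{equation}
This identity replaces that of Kotlarski: the last $n-1$ measurements are combined to imitate a replicate of the first. We use it to pass from low to high frequencies in geometric steps, which jump over the small values of $\phi_0$ and $m_0$.

\begin{lemma}\label{apriori}
For $0<\lambda\le1/4$ and all pairs in $\mathcal S$,
\[
\|\Delta\phi\|_{2\lambda}+\|\Delta M\|_{10\lambda}\le C_\lambda(\EE_\lambda+\|\Delta\phi\|_1).
\]
\end{lemma}

\begin{proof}
Put $\eta=\EE_\lambda+\|\Delta\phi\|_1$. With $g=e^{i(r-s)U}$, (\ref{id}) gives
\begin{equation}\label{star}
|\phi(s)m(r)-\phi_0(s)m_0(r)|\le C\eta\,e^{\lambda\Omega(s)+C_1\Omega(r-s)} .
\end{equation}
Fix $\delta\in(0,1/4]$ with $(1+\delta)^2\lambda+C_1\sqrt{2\delta}\le2\lambda$. For $r,s\in[(1-\delta)T,(1+\delta)T]$, the right side of (\ref{star}) is at most $C\eta e^{2\lambda\Omega(T)}$, by (\ref{scale}). By Assumption E and (\ref{small}), for large $T$ there are $s_T,r_T\in[(1-\delta)T,T]$ such that $|\phi_0(s_T)|$ and $|m_0(r_T)|$ are at least $e^{-o(\Omega(T))}$.

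The difference in (\ref{star}) can be written in the two forms
\[
\phi_0(s)\Delta m(r)+m(r)\Delta\phi(s)=m_0(r)\Delta\phi(s)+\phi(s)\Delta m(r).
\]
The first form, at $(s_T,r_T)$, bounds $\Delta m(r_T)$. The second, at $(s,r_T)$, then bounds $\Delta\phi(s)$ for $T\le s\le(1+\delta)T$. As $|\Delta\phi|$ is even, $S(T)=\sup_{|s|\le T}|\Delta\phi(s)|$ satisfies
\[
S((1+\delta)T)\le e^{o(\Omega(T))}\big(S(T)+\eta e^{2\lambda\Omega(T)}\big),
\]
uniformly over $\mathcal S$. Put $\tilde S=Se^{-2\lambda\Omega}$. Since $\Omega((1+\delta)T)\ge\sqrt{1+\delta}\,\Omega(T)$, there is a $T_0$ with
\[
\tilde S((1+\delta)T)\le\tfrac12\big(\tilde S(T)+\eta\big)\qquad(T\ge T_0).
\]
On $[0,(1+\delta)T_0]$ we have $\tilde S\le C\|\Delta\phi\|_1$. Induction gives $\|\Delta\phi\|_{2\lambda}\le C\eta$. Finally, apply Lemma \ref{div} to $\phi_0\Phi_0\Delta M=\Delta\psi-M\Delta(\phi\Phi)$.
\end{proof}

The next lemma removes the term $\|\Delta\phi\|_1$. Step 1 of its proof is the identification argument of Gassiat, Le Corff and Leh\'ericy (2022), specialized to our model.

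\begin{lemma}\label{lip}
There is an $a_*>0$ such that, for $0<\lambda\le1/4$,
\[
\|\Delta\phi\|_{2\lambda}+\|\Delta M\|_{10\lambda}\le C_\lambda\EE_\lambda
\]
for all pairs of probability measures, and for all pairs in $\mathcal S$ with $\|\Delta\phi\|_1\le a_*$.
\end{lemma}

\begin{proof}
By Lemma \ref{apriori} and $\EE_{1/4}\le\EE_\lambda$, it suffices to prove $\|\Delta\phi\|_1\le C\EE_{1/4}$. If this fails, there are pairs $(G_k,\mu_k)\in\mathcal S$ with
\[
a_k:=\|\Delta\phi_k\|_1>0,\qquad\EE_{1/4}(G_k,\mu_k)=o(a_k),
\]
such that either $a_k\to0$ or all the measures are probabilities. We pass to subsequences freely, and use the following observation.

\begin{itemize}
\item[(N)] For a probability $G$ and $s\in\C$, the function $M(s,\cdot)$ does not vanish identically on any real neighborhood of $0$.
\end{itemize}
Indeed, $V$ is injective, so $M(s,\cdot)$ is the transform of a nonzero compactly supported measure.

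\emph{Step 1: we may assume $a_k\to0$.} Suppose that the measures are probabilities. Then $\psi_k\to\psi_0$ pointwise. Since $U$ is bounded, $(\mu_k)$ is tight, and we may assume that $(G_k,\mu_k)$ converges weakly to some $(G,\mu)$. The limit has $\psi=\psi_0$ and $m'(0)=m_0'(0)$. Let $r=m/m_0$. Near the real origin $r=\phi_0/\phi$, and hence
\[
M(s,t)=M_0(s,t)\,r(s)\prod_{j<n}r(t_j).
\]
For each small real $t$ this extends to an identity of meromorphic functions of $s$. By (N) for $G_0$, $r$ has no poles, and by (N) for $G$ it has no zeros. Since $r(0)=1$ and $r'(0)=0$, (F2) gives $r\equiv1$. Thus $\phi=\phi_0$ off the isolated zeros of $m_0$, and so everywhere. The convergence $\phi_k\to\phi_0$ is locally uniform, and therefore $a_k\to0$.

\emph{Step 2: linearization.} By Lemma \ref{apriori},
\begin{equation}\label{bd}
\|\Delta\phi_k\|_{1/2}+\|\Delta M_k\|_{5/2}\le Ca_k .
\end{equation}
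Take $\Lambda=3$ in (\ref{moll}). By (F3), the functions $a_k^{-1}\Delta M_k(\zeta)\prod_j\hat J(\zeta_j)$ are locally uniformly bounded on $\C^{d+1}$. So are the functions $a_k^{-1}\Delta M_k$, by the maximum principle on products of discs whose boundary circles avoid the zeros of $\hat J$. By Montel's theorem we may assume that $a_k^{-1}\Delta M_k$ converges locally uniformly to an entire function $\dot M$.

Put $\dot m=\dot M(\cdot,0)$ and $\ell=-\dot m/m_0$. Since $\Delta G_k$ has mass zero and $\int U\,d\Delta G_k=o(a_k)$, we have $\ell(0)=\ell'(0)=0$. From $\Delta\psi_k(s,0)=o(a_k)$ we get $a_k^{-1}\Delta\phi_k\to\phi_0\ell$ near the real origin. Then $\Delta\psi_k(s,t)=o(a_k)$ gives, near the real origin,
\begin{equation}\label{lin}
\dot M(s,t)=-M_0(s,t)\Big(\ell(s)+\sum_{j<n}\ell(t_j)\Big).
\end{equation}
As in Step 1, (N) shows that $\ell$ has no poles. So $\ell$ is entire.

\emph{Step 3: $\ell$ vanishes.} Let $\beta_k$ be the function $\beta_U$ of the $k$th pair. The bound $|\Delta\Phi_k|/a_k\le Ce^\Omega$ is $|w_U|$-integrable, so the $\beta_k/a_k$ are uniformly bounded and equicontinuous on $K$. We may assume that they converge uniformly to some $\dot\beta$. Also $G_k\to G_0$ weakly, because $M_k\to M_0$, the total variations are bounded, and the functions $e^{it\cdot V}$ span a dense subspace of $C(K)$. With $g=U$, (\ref{id}) reads
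\[
-i(\phi_km_k'-\phi_0m_0')(s)+\phi_k(s)\int e^{isU}\beta_k\,dG_k=o(a_k).
\]
Divide by $a_k$, let $k\to\infty$, and use $\dot m'=-\ell'm_0-\ell m_0'$. For small real $s$, and hence for all complex $s$, we obtain
\[
\ell'(s)\int e^{isU}dG_0=i\int e^{isU}\dot\beta\,dG_0 .
\]
On the imaginary axis $e^{isU}$ is positive, so $|\ell'|\le\sup|\dot\beta|$ there. By (F2), $\ell'$ is constant. Thus $\ell\equiv0$, and $\dot M\equiv0$ by (\ref{lin}).

\emph{Step 4: contradiction.} Choose real $s_k$ with $|\Delta\phi_k(s_k)|\ge\frac12a_ke^{\Omega(s_k)}$. By (\ref{bd}) the $s_k$ are bounded, so we may assume $s_k\to s_*$. By (N) there is a small real $t$ with $\Phi_0(t)M_0(s_*,t)\ne0$. At $(s_k,t)$ we have
\[
\Delta\psi_k=\Phi_kM_k\,\Delta\phi_k+\phi_0\,(\Phi_kM_k-\Phi_0M_0).
\]
The left side is $o(a_k)$, and by Step 3 so is the last term. Hence $\Delta\phi_k(s_k)=o(a_k)$, contrary to the choice of $s_k$.
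\end{proof}

\begin{proof}[Proof of Theorem \ref{key}]
The space $\HH$ contains $1$ and $z_1$. The kernel $e^{-|y-y'|}$ generates the Sobolev space $H^1(\R)$, and
\[
e^{ity}=\frac{e^{ity}}{1+y^2}+y\cdot\frac{ye^{ity}}{1+y^2},
\]
where both fractions have $H^1$ norm at most $C(1+|t|)$. Taking tensor products, we see that the real and imaginary parts of $z\mapsto e^{i\zeta\cdot z}$ lie in $\HH$, with norm at most $C\prod_j(1+|\zeta_j|)$. For $\gamma\in\mathcal M$ the errors are centered, so $\int U\,d\Delta G=(P_\gamma-P_0)z_1$. Therefore, for every $\lambda>0$,
\begin{equation}\label{norms}
\EE_\lambda\le C_\lambda\|P_\gamma-P_0\| .
\end{equation}

Let $\dot G$ and $\dot\mu$ be finite real signed measures of mass zero. Let $\dot\psi$ be the derivative of $\psi$ at $\alpha=0$ along $(G_0+\alpha\dot G,\mu_0+\alpha\dot\mu)$. It is linear in $(\dot G,\dot\mu)$, and $\Delta\psi=\alpha\dot\psi+O(\alpha^2)$ uniformly. For small $\alpha$, (\ref{id}) at $s=0$ and Lemma \ref{lip} give $|\int g\,d\Delta G|\le C\EE_{1/4}$. Letting $\alpha\to0$,
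\[
\Big|\int g\,d\dot G\Big|\le C\Big(\|\dot\psi\|_{1/4}+\Big|\int U\,d\dot G\Big|\Big).
\]
Apply the Hahn--Banach theorem in the real Banach space $C_0(\R^{d+1};\C)\times\R$. It gives a real $c_1$ and a complex measure $w$ with $\int e^{\Omega/4}d|w|<\infty$ such that, for all $(\dot G,\dot\mu)$,
\begin{equation}\label{rep}
\int g\,d\dot G=\mathrm{Re}\int\dot\psi\,dw+c_1\int U\,d\dot G .
\end{equation}
Define $h(z)=\mathrm{Re}\int e^{i\zeta\cdot z}w(d\zeta)+c_1z_1+c_2$, with $c_2$ chosen so that $P_0h=G_0g$. The integral converges in $\HH$.

Now let $\gamma\in\mathcal M$, and take $\dot G=G-G_0$ and $\dot\mu=\mu-\mu_0$ in (\ref{rep}). This gives
\[
P_\gamma h-Gg=\mathrm{Re}\int(\Delta\psi-\dot\psi)\,dw .
\]
The function $\psi$ is a product of $n+1$ factors of modulus at most one. By Lemma \ref{lip} with $\lambda=1/80$, each factor differs from its true value by at most $C\EE_{1/80}e^{\Omega/8}$. In the expansion of $\Delta\psi-\dot\psi$, every term contains at least two of these differences. Hence $|\Delta\psi-\dot\psi|\le C\EE_{1/80}^2e^{\Omega/4}$, and (\ref{quad}) follows from (\ref{norms}).

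Finally, let $h$ be any solution of (\ref{quad}). Then $P_0h=G_0g$. The pair $((1-\alpha)G_0+\alpha\delta_\xi,\mu_0)$ gives $\alpha|E[h(O)\mid\xi]-g(\xi)|\le C\alpha^2$. Divide by $\alpha$ and let $\alpha\downarrow0$.
\end{proof}

\subsection{Technical Details and Proofs -- the CTS Estimator and its Recycled Version}

\begin{proof}[Proof of Theorem \ref{clt}]
The coordinates of $O$ are independent given $\xi$, so two error moments imply $E\mathcal K(O,O)<\infty$. By independence across individuals, $E\|\hat P-P_0\|^2\le E\mathcal K(O,O)/N$. Thus $\eta_N=N^{2/3}\|\hat P-P_0\|^2\overset p\to0$. By the triangle and Cauchy--Schwarz inequalities,
\[
\|P_\gamma-P_0\|^2\le(1+\eta_N)\big(\|P_\gamma-\hat P\|^2+N^{-2/3}\big).
\]
So $(h_g,(1+\eta_N)c_g)$ satisfies (\ref{prog}), and
\[
\|\hat h_g\|^2+\hat c_g^2\le(1+\eta_N)^2(\|h_g\|^2+c_g^2).
\]
Along any sequence of samples with $\eta_N\to0$, every weak limit point of $(\hat h_g,\hat c_g)$ satisfies (\ref{quad}) and has norm at most that of $(h_g,c_g)$. By uniqueness it equals $(h_g,c_g)$. The norms converge too, so the convergence is strong. Hence $\|\hat h_g-h_g\|\overset p\to0$ and $\hat c_g=O_p(1)$.

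Now write
\[
\hat P\hat h_g-G_0g=(\hat P-P_0)h_g+(\hat P-P_0)(\hat h_g-h_g)+(P_0\hat h_g-G_0g).
\]
The second term is $o_p(N^{-1/2})$. The third is $O_p(N^{-2/3})$, by (\ref{prog}) at the true pair. With $Z_i=B_i^{-1}\sum_lh_0(O_{il})$, this shows that
\[
\cts-\theta_0=\frac1N\sum_{i=1}^N(Z_i-\theta_0)+o_p(N^{-1/2}).
\]
The $Z_i$ are independent. By Theorem \ref{key}, $E(Z_i\mid\theta_i)=\theta_i$, so $Z_i$ has mean $\theta_0$ and covariance $D+\Gamma/B_i$. Each $|Z_i|^2$ is bounded by an average of copies of the integrable variable $|h_0(O)|^2$, so the $|Z_i|^2$ are uniformly integrable. Since $D\le\Sigma_N\le D+\Gamma$, Lindeberg's theorem gives the limit law.

Uniform integrability also gives $N^{-1}\sum(Z_i-\theta_0)(Z_i-\theta_0)^\top-\Sigma_N\overset p\to0$ and $\max_i|Z_i|^2/N\overset p\to0$. Moreover,
\[
\frac1N\sum_i|\tilde\theta_i-Z_i|^2\le\sum_g\|\hat h_g-h_g\|^2\int\mathcal K(z,z)\,\hat P(dz)\overset p\to0 .
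\]
It follows that
\begin{equation}\label{var}
\hat\Sigma-\Sigma_N\overset p\to0,\qquad N^{-1}\max_i|\tilde\theta_i-\cts|^2\overset p\to0 .
\end{equation}
This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{boot} and Corollary \ref{corr}]
We use H\'ajek's theorem as given by Pr\ae stgaard and Wellner (1993, Lemma 4.6). Let the constants $a_{Ni}$ sum to zero, with $N^{-1}\sum a_{Ni}^2\to\sigma^2>0$ and $\max_ia_{Ni}^2/N\to0$. Let the $W_i$ be exchangeable, with $N^{-1}\sum(W_i-\bar W)^2\overset p\to1$ and $(W_1-\bar W)^2$ uniformly integrable. Then $N^{-1/2}\sum a_{Ni}W_i\Rightarrow\mathcal N(0,\sigma^2)$.

Assumption W gives $E\bar W^2=O(1/N)$, $\mathrm{Var}(N^{-1}\sum W_i^2)\to0$ and bounded fourth moments. So the conditions on the weights hold, and $\bar u=1+\tau_N\bar W\overset p\to1$. When $\bar u>0$,
\[
\frac{\sqrt N}{\tau_N}(\cts^*-\cts)=\frac1{\bar u\sqrt N}\sum_{i=1}^NW_i(\tilde\theta_i-\cts).
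\]
Every subsequence has a further subsequence along which $\Sigma_N$ converges to some $\Sigma\ge D$ and (\ref{var}) holds almost surely. Along it, the cited result and the Cram\'er--Wold device show that the conditional law of the last display tends to $\mathcal N(0,\Sigma)$ almost surely. This proves the theorem. By Theorem \ref{clt}, $\sqrt N(\cts-\theta_0)$ has the same limit along that subsequence, and P\'olya's theorem gives the corollary.
\end{proof}

\subsection{Technical Details and Proofs -- the Scope of the Assumptions}

\begin{proof}[Proof of Proposition \ref{ex}]
In case (i), take $\omega(T)$ to be a large multiple of $T^r$.

In case (ii), let $\alpha=\mu_0\{a\}>0$. By dominated convergence, the average of $e^{-iat}\phi_0(t)$ over an interval tends to $\alpha$ as the length grows, uniformly in the position. So $|\phi_0|\ge\alpha/4$ on at least a fraction $\alpha/4$ of every long interval. Take $\omega$ to be a large constant.

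In case (iii), $Ee^{iz(\epsilon-a)}$ is analytic and bounded by one in the upper half-plane. The Poisson inequality for the logarithm of its modulus, at $z=iT$, gives
\[
\int_{-T}^T\log\frac1{|\phi_0|}\le2\pi T\log\frac1{Ee^{-T(\epsilon-a)}}\le CT^{2-1/(r+1)}\qquad(T\ge1).
\]
The last step uses the event $\epsilon\le a+T^{-1/(r+1)}$, and we may take $C\ge1$. Let $\omega(T)^2$ be twice the right side. By Markov's inequality, $\{|t|\le T:|\phi_0(t)|<e^{-\omega(T)}\}$ has measure at most $\omega(T)/2$. So Assumption E holds with $\kappa=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(a) Let $z$ be uniform on a small cube centered at $F(\theta_*)$. Let $R$ and $R'$ be independent of $z$ and of each other, with i.i.d.\ symmetric entries $\pm c$. The response $z+R+R'$ arises from $\theta=F^{-1}(z)$ with errors $R+R'$, and also from $\theta=F^{-1}(z+R)$ with errors $R'$. Both error laws have atoms. The two values of $\theta_0$ differ by $\frac12c^2E\sum_j\partial_j^2F^{-1}(z)+o(c^2)$, which is nonzero for small $c$.

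(b) For the first claim take $\omega(T)=1+\sum_k\log(1+\alpha_k^2T^2)$, and use $\int_0^\infty\log(1+\alpha^2T^2)T^{-2}dT=\pi\alpha$. For the second, suppose that $\check\theta_N$ exists. We first deduce that there is an unbiased rule, by a variant of the differentiability argument of van der Vaart (1991).

Write $\vartheta(G)$ for the mean of a law $G$ on $\Theta$. The nondegenerate laws form a Baire space under total variation. It is the union over $r\in\mathbb N$ of the closed sets
\[
\big\{G:\ P_G\big(\sqrt N|\check\theta_N-\vartheta(G)|>r\big)\le1/4\ \text{ for all }N\big\}.
\]
So one of these sets has an interior point $G_1$. After mixing in a little of the uniform law, we may assume that $G_1$ dominates a positive multiple of Lebesgue measure on $\Theta$.

Let $p_\theta$ be the density of $F(\theta)+\epsilon$, where $\epsilon$ now denotes the error vector, and let $p_1=\int p_\theta\,dG_1$. For bounded $q$ with $\int_\Theta q\,d\theta=0$, put $S_q=\int q\,p_\theta\,d\theta/p_1$, a bounded function. Take $c>0$ with $c^2\|S_q\|^2_{L^2(p_1)}\le1/2$. For large $N$, the law $G_1+cN^{-1/2}q\,d\theta$ lies in the same closed set. The $\chi^2$ divergence between the two laws of the sample is at most $e^{1/2}-1<1$, so their total variation distance is below $1/2$. Hence the events that $\check\theta_N$ is within $r/\sqrt N$ of each of the two means intersect. This gives $c|\int\theta q\,d\theta|\le2r$, and so
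\[
\Big|\int\theta\,q\,d\theta\Big|\le2\sqrt2\,r\,\|S_q\|_{L^2(p_1)} .
\]
By the Riesz theorem there is an $h\in L^2(p_1)$ with $\int\theta q\,d\theta=\int hS_qp_1$ for all such $q$. After adding a constant to $h$, the function $H(z)=Eh(z+\epsilon)$ satisfies
\begin{equation}\label{HF}
H(F(\theta))=\theta
\end{equation}
for almost all $\theta\in\Theta$. Also $Eh(z+\epsilon)^2<\infty$ for at least one $z$. We show that $H$ is continuous on $\R^n$ and that (\ref{HF}) extends to all of $\R$. This is impossible, since $F$ is bounded on $[0,\infty)$.

Suppose that $\alpha_0>0$. Averaging $h$ over the non-normal part of the errors leaves a function that is square integrable under a normal law with covariance $\alpha_0^2I_n$. So $H$ is entire, and (\ref{HF}) extends by analyticity.

Suppose that $\alpha_0=0$ and $\sum\alpha_k=\infty$. The density $\varphi$ of one error satisfies $\varphi(y+v)\le e^{|v|/\alpha_1}\varphi(y)$. Placing one derivative on each of the first $l$ Laplace factors gives $|\varphi^{(l)}|\le\varphi/(\alpha_1\cdots\alpha_l)$. Put $\Lambda_k=\max(k,1/\alpha_k)$. Then $H$ is smooth on $\R^n$, and on compact sets its derivatives of order $l\le k$ are bounded by $C\Lambda_k^l$.

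Let $\theta$ range over a compact interval, and let $Q$ be the Taylor polynomial of order $k$ of $H$ at $F(\theta)$. For a small fixed $c$, we have $|Q\circ F|\le Ce^{Ck}$ on the complex disc of radius $ck/\Lambda_k$ about $\theta$. Cauchy's estimate gives
\[
|(H\circ F)^{(k)}(\theta)|=|(Q\circ F)^{(k)}(\theta)|\le C^{k+1}\Lambda_k^k .
\]
The sequence $\Lambda_k$ is nondecreasing. Also $\sum1/\Lambda_k=\infty$ by Cauchy condensation, since $\sum_j\min(1,2^j\alpha_{2^j})=\infty$. By the Denjoy--Carleman theorem (H\"ormander, 1983, Theorem 1.3.8), a function with these bounds that vanishes on an interval vanishes identically. Apply this to $H(F(\theta))-\theta$.
\end{proof}

\end{document}
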